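\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\etal}{\textit{et al }}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{ANCOVA with unequal randomisation, slopes and variances: a robust confidence interval with a finite sample guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With unequal randomisation, the usual ANCOVA confidence interval can fail when the arms have different residual variances or different slopes. Its robust replacements have only large sample justification, even for normal data. We give a closed form interval for the population average treatment effect that has two guarantees. For normal data with arbitrary arm specific slopes and variances, its coverage is at least nominal for every sample size, allocation ratio, confidence level and number of covariates, and this bound is sharp. Under arbitrary misspecification its coverage tends to the nominal level, and it is longer than the robust Wald interval only by a factor $1+O_P(1/n)$. For normal data its coverage exceeds the nominal level by $O(1/n)$, uniformly in the parameters. The result extends the bounds of Hsu and Banerjee for the Behrens--Fisher problem to random covariates, where the variance estimator is not independent of the effect estimator. It applies to any number of arms, and we give a version for stratified randomisation and minimisation.
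\end{abstract}

\section{Introduction}
When patients are allocated to two arms with equal probability, the standard error printed by an analysis of covariance (ANCOVA) is consistent however badly the linear model fits \cite{wang2019}. Bartlett \cite{bartlett} showed that this fails under unequal allocation and identified two causes: the arms may have different residual variances, and the covariates may have different slopes in the two arms. He recommended the sandwich standard error. The large sample theory is now well developed. Fitting a separate regression in each arm is asymptotically at least as precise as ANCOVA \cite{lin,tsiatis,yang}, and consistent standard errors are available under simple randomisation, stratified randomisation and minimisation \cite{ye2023,ye2022}. One property has been lost along the way. The ANCOVA $t$ interval has its stated coverage at every sample size when its normal model holds. The robust intervals rest on limit theorems and simulation, although unequal randomisation can leave one arm small.

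Without covariates, restoring this property is the Behrens--Fisher problem. Valid intervals were given by Hsu \cite{hsu}, Mickey \& Brown \cite{mickey} and Banerjee \cite{banerjee}, and Taraldsen \cite{taraldsen} has recently proved that the fiducial interval is valid too. These results carry over to regression with fixed covariates, but they then concern the effect at the \emph{observed} covariate mean. When slopes differ, their coverage of the population effect can be arbitrarily close to zero. Cao \etal \cite{cao} give an approximate Welch type test for ANCOVA with unequal variances and a common slope. An exact interval for the population effect can be built by pairing patients across arms in the manner of Scheff\'e \cite{scheffe} and Bennett \cite{bennett}, but it changes when the rows of the data set are reordered. One can also maximise a $p$-value over a confidence set for the nuisance parameters \cite{berger}, at the price of the first order sampling error in those parameters.

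In this article we give an explicit interval, centred at the usual robust estimator, which is valid in finite samples in the presence of both of Bartlett's causes of failure and is asymptotically exact under arbitrary misspecification. To our knowledge it is the first interval for the population effect that has both properties, does not depend on the order of the data, and matches the Wald interval up to a relative error of order $1/n$.

\section{Finite sample inference with unequal randomisation}
The $n$ patients are i.i.d.\ copies of $(\W,Y(0),\dots,Y(J))$, where $\W$ is a vector of $k$ baseline covariates and $Y(a)$ is the outcome under arm $a$, with $J\ge1$. Patient $i$ is assigned to arm $A_i$, we observe $Y_i=Y_i(A_i)$, and arm $a$ has $n_a$ patients. The target is
\[
\Delta=\sum_a c_aE\{Y(a)\}
\]
for given constants $c_a$, not all zero. The average treatment effect in a two arm trial has $c_1=1$ and $c_0=-1$.

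Put $\X_i=(1,\W_i^T)^T$ and $M_a=\sum_{i:A_i=a}\X_i\X_i^T$. Regress $Y$ on $\X$ in arm $a$, obtaining an intercept $\hat\beta_{0a}$, slopes $\hat\beta_a$, and a residual mean square $s_a^2$ on $\nu_a=n_a-k-1$ degrees of freedom. Let $\bar\W$ and $S_W$ be the mean and covariance matrix of the covariates over all patients, the latter with divisor $N=n-1$, and define $\bar\X$ and $S_X$ likewise. The standard estimator \cite{lin,yang,ye2023} and its large sample variance estimator are
\[
\hat\Delta=\sum_a c_a(\hat\beta_{0a}+\hat\beta_a^T\bar\W),\qquad
\hat V=\sum_a\frac{c_a^2s_a^2}{n_a}+Q,\qquad Q=\frac{\hat\delta^TS_W\hat\delta}{n},
\]
where $\hat\delta=\sum_ac_a\hat\beta_a$. The term $Q$ allows for the sampling error in $\bar\W$.

We make two changes to the Wald interval $\hat\Delta\pm z\hat V^{1/2}$, where $z$ is the upper $\alpha/2$ normal quantile. First, $1/n_a$ is replaced by
\begin{equation}\label{lambda}
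\lambda_a=\text{largest eigenvalue of }M_a^{-1}\Big(\bar\X\bar\X^T+\frac{\kappa_a}{n}S_X\Big),
\qquad\text{where}\quad\frac2{\kappa_a}=\frac1{\nu_a+2}+\frac1N .
\end{equation}
Second, each term receives its own Student quantile. Let $T_\nu$ denote a Student variable on $\nu$ degrees of freedom and $t_\nu$ its upper $\alpha/2$ quantile. The proposed interval is
\begin{equation}\label{interval}
\hat\Delta\pm H,\qquad H^2=\sum_a t_{\nu_a}^2c_a^2\lambda_as_a^2+t_N^2\,Q .
\end{equation}

Let $\cV\subset\mathbb R^n$ be the column space of the matrix with rows $\X_i^T$. By the \emph{design} we mean $\cV$ together with the assignments. It is \emph{regular} if every $M_a$ is nonsingular and every $\nu_a\geq1$. For an irregular design we take the interval to be the whole line.

The finite sample guarantee uses the following conditions, in which $\delta=\sum_ac_a\beta_a$ and all parameters are unknown.
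\begin{itemize}
\item[(N1)] $Y(a)=\beta_{0a}+\beta_a^T\W+\sigma_a\varepsilon(a)$ with $\sigma_a>0$. Each $\varepsilon(a)$ is standard normal, and the vector of errors is independent of the baseline variables.
\item[(N2)] $\W=\W^*+bU$, where $b$ is a constant vector, $U$ is standard normal and independent of $\W^*$, and $\delta^T\W^*$ is constant.
\item[(N3)] Given $\cV$, the assignments are independent of the patients' data.
\end{itemize}
Condition (N2) asks for normality only in the direction that modifies the effect. If $\delta=0$ it holds for any covariates, with $b=0$. If $\delta\ne0$ and $\W$ is normal with nonsingular covariance $\Omega$, it holds with $\omega=(\delta^T\Omega\delta)^{1/2}$, $U=\delta^T(\W-E\W)/\omega$ and $b=\Omega\delta/\omega$. The model therefore contains the textbook ANCOVA model with unequal variances and arbitrary covariates, and also every trial in which $(\W,Y)$ is nonsingular normal within each arm. Condition (N3) covers simple and permuted block randomisation in any ratio. It also covers rerandomisation on the Mahalanobis distance, which depends on the covariates only through $\cV$.

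Our main result is the following. All proofs are in the Supporting Information.

\begin{thm}\label{main}
Assume (N1)--(N3). For every $n$, $k$ and $0<\alpha<1$, the interval \eqref{interval} lies wholly above $\Delta$ with probability at most $\alpha/2$, and wholly below $\Delta$ with probability at most $\alpha/2$. Moreover, conditionally on a regular design and for all positive $K_0,\dots,K_J,K$,
\begin{equation}\label{bound}
P\Big\{(\hat\Delta-\Delta)^2>\sum_aK_ac_a^2\lambda_as_a^2+KQ\Big\}
\le\max\Big\{\max_aP(T_{\nu_a}^2>K_a),\ P(T_N^2>K)\Big\}.
\end{equation}
If $\delta^T\W$ is not constant, the coverage of \eqref{interval} given a regular design tends to $1-\alpha$ as $\max_a\sigma_a\to0$. Its infimum over the model is therefore exactly $1-\alpha$.
\end{thm}

Taking all the constants in \eqref{bound} equal gives a simple $p$-value: use the standard error $(\sum_ac_a^2\lambda_as_a^2+Q)^{1/2}$ with the $t$ distribution on $\min_an_a-k-1$ degrees of freedom. When there are no covariates, $\lambda_a=1/n_a$ and $Q=0$. This rule is then Hsu's, and \eqref{interval} is Banerjee's interval.

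The classical proofs need a variance estimator that is a combination of $\chi^2$ variables and is independent of the effect estimator. Here $Q$ is neither. The error in $\hat\delta$ raises $Q$ on average, but it can also make $Q$ much too small, and the same error enters $\hat\Delta$ whenever the covariates are imbalanced. The eigenvalue \eqref{lambda} controls both effects together.

The second theorem shows that the interval is nearly exact over the whole parameter space.

\begin{thm}\label{upper}
Assume (N1), let $\W$ be nonsingular normal with $k\ge1$, and let the assignments be independent of the patients' data, with $n_a\geq\pi_*n$ for every $a$ and some $\pi_*>0$. There is a constant $C$, depending only on $k$, $J$, $\alpha$ and $\pi_*$, such that for all parameter values the coverage of \eqref{interval} lies between $1-\alpha$ and $1-\alpha+C/n$.
\end{thm}

The third theorem drops the model. Now $\beta_{0a}$ and $\beta_a$ denote the population least squares coefficients of $Y(a)$ on $\W$, and $\sigma_a^2$ the corresponding residual variance. The limit law of $\hat\Delta$ is known \cite{yang,ye2023}; the point is that the finite sample guarantee costs nothing to first order.

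\begin{thm}\label{asymp}
Suppose that $\W$ and the $Y(a)$ have finite second moments, that $\Var(\W)$ is nonsingular, and that the assignments are independent of the patients' data with $n_a/n\xrightarrow{P}\pi_a>0$. If
\[
\sigma^2=\sum_a\frac{c_a^2\sigma_a^2}{\pi_a}+\delta^T\Var(\W)\delta
\]
is positive, then $n^{1/2}(\hat\Delta-\Delta)$ converges in distribution to $N(0,\sigma^2)$, $n\hat V\xrightarrow{P}\sigma^2$, and
\[
H=z\hat V^{1/2}\{1+O_P(1/n)\}.
\]
In particular, the coverage of \eqref{interval} tends to $1-\alpha$.
\end{thm}

The cost of the eigenvalue can be made explicit. With fixed covariates one would use the leverage $h_a=\bar\X^TM_a^{-1}\bar\X$ in place of $\lambda_a$. The proof of Theorem \ref{asymp} shows that $n(\lambda_a/h_a-1)$ is bounded by a quantity converging in distribution to $2\chi^2_k$, whatever the allocation ratio. In large trials this correction is therefore worth no more than about $2k$ patients on average.

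\section{Stratified randomisation and minimisation}
Suppose now that each patient also has a stratum $S\in\{1,\dots,L\}$, with $P(S=s)>0$, and that given all the patients' strata the assignments are independent of their other data. This includes stratified permuted blocks, and minimisation on the factors that define $S$. The covariates $\W$ are adjusted for but not used in the randomisation, which is the case Bartlett \cite{bartlett} singled out as open. Its large sample theory has since been settled \cite{ye2023,ye2022}; we add a finite sample guarantee.

Let $\Delta_s=\sum_ac_aE\{Y(a)\mid S=s\}$, and compute $\hat\Delta_s$ and $H_s$ from the patients in stratum $s$ alone. For weights $q_s\ge0$, not all zero and depending only on the strata and assignments, put
\[
\Delta_q=\sum_sq_s\Delta_s,\qquad\hat\Delta_q=\sum_sq_s\hat\Delta_s,\qquad H_q^2=\sum_sq_s^2H_s^2 .
\]
The interval is again the whole line if the design in some stratum is irregular.

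\begin{thm}\label{strata}
(a) If (N1) and (N2) hold within each stratum, with no relation between the parameters of different strata, then $\hat\Delta_q\pm H_q$ covers $\Delta_q$ with probability at least $1-\alpha$.

(b) Suppose instead that within each stratum the moment conditions of Theorem \ref{asymp} hold, the proportion assigned to each arm has a positive limit in probability, and the corresponding $\sigma^2$ is positive. Let $q_s$ be the observed stratum proportions. Then the coverage of $\Delta_q$ by $\hat\Delta_q\pm H_q$ tends to $1-\alpha$, and so does the coverage of $\Delta$ by
\begin{equation}\label{wide}
\hat\Delta_q\pm\Big\{H_q^2+\frac{z^2}{n}\sum_sq_s(\hat\Delta_s-\hat\Delta_q)^2\Big\}^{1/2}.
\end{equation}
\end{thm}

The finite sample statement concerns $\Delta$ itself if the population stratum proportions are known and used as weights. With observed proportions it concerns the effect standardised to the trial's mix of strata, which equals $\Delta$ when the $\Delta_s$ are equal. If the proportions are unknown and the $\Delta_s$ differ, our guarantee for $\Delta$ is only asymptotic.

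\section{Discussion}
Under equal randomisation, ANCOVA offers finite sample validity in a normal model together with large sample validity outside it. We have shown that both can be had at any allocation ratio, and in a normal model wide enough to contain the two departures that invalidate ANCOVA. Beyond the arm specific regressions, the interval requires one eigenvalue per arm.

Some distributional assumption is unavoidable for a finite sample result, even under (N1). If $Y(1)=W+\varepsilon(1)$ and $Y(0)=\varepsilon(0)$, then the average effect is $E(W)$, and no informative interval for a mean is valid over all distributions with finite variance \cite{bahadur}. We do not claim that \eqref{interval} is the shortest valid interval. It can be wide when some $\nu_a$ is very small or when $k$ is a sizeable fraction of an arm. We do not know whether $\lambda_a$ can be replaced by $h_a$ under simple randomisation if coverage is required only on average over designs.

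\section*{Supporting Information}
We write $A\preceq B$ when $B-A$ is positive semidefinite, and $|\cdot|$ for the Euclidean norm. Let $u=1/\sin^2\phi$, where $\phi$ is a uniformly distributed angle independent of everything else. Craig's formula \cite{craig} states that for standard normal $Z$ and $x\geq0$,
\begin{equation}\label{craig}
P(Z^2>x)=E\exp(-ux/2),\qquad\text{and hence}\qquad P(T_\nu^2>K)=E(1+uK/\nu)^{-\nu/2}.
\end{equation}
It will be essential that $u\ge1$. The idea of showing that the worst case places all the variance in one component goes back to \cite{banerjee,hsu,mickey}.

\subsection*{Proof of Theorem 1}
The first lemma handles dependence between the numerator and denominator of a $t$ ratio.

\begin{lem}\label{dep}
Let $(e,\eta)$ be a mean zero normal vector in $\mathbb R\times\mathbb R^m$ with covariance matrix $\preceq\diag(1,D)$. For every $\mu\in\mathbb R^m$ and $B\geq0$,
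\[
P\big(e^2>|\eta+\mu|^2+B\big)\le E\exp\Big[-\frac u2\big\{B+\mu^T(I+uD)^{-1}\mu\big\}\Big].
\]
\end{lem}

\noindent\textit{Proof.} Put $V=\Var(e)\le1$, $\gamma=\Cov(\eta,e)$ and $\Sigma=\Var(\eta)$. If $V=0$ the probability is zero, so assume $V>0$. The vector $\eta'=\eta+\mu-\gamma e/V$ is independent of $e$, with mean $\mu$ and covariance $\Sigma'=\Sigma-\gamma\gamma^T/V$. If $V<1$, set $j=\gamma/\{V(1-V)\}^{1/2}$. Then $jj^T+\Sigma'=\Sigma+\gamma\gamma^T/(1-V)$, and taking a Schur complement in the hypothesis gives
\begin{equation}\label{schur}
jj^T+\Sigma'\preceq D .
\end{equation}
If $V=1$ the hypothesis forces $\gamma=0$, and \eqref{schur} holds with $j=0$.

Let $\Gamma=(I\ \ j)$, an $m\times(m+1)$ matrix, and let $x$ be the vector obtained by appending $-\{(1-V)/V\}^{1/2}e$ to $\eta+\mu$. Then $\eta'=\Gamma x$. Since $\Gamma^T(\Gamma\Gamma^T)^{-1}\Gamma$ is an orthogonal projection,
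\[
\eta'^T(I+jj^T)^{-1}\eta'\le|x|^2=|\eta+\mu|^2+\frac{1-V}{V}e^2 .
\]
The event in the lemma therefore implies $e^2/V>B+\eta'^T(I+jj^T)^{-1}\eta'$. The left side is $\chi^2_1$ and independent of the right side, so by \eqref{craig} the probability is at most
\[
E\exp\Big[-\frac u2\big\{B+\eta'^T(I+jj^T)^{-1}\eta'\big\}\Big].
\]
Integrating over $\eta'$ for fixed $u$ gives
\[
\det\{I+u(I+jj^T)^{-1}\Sigma'\}^{-1/2}\exp\Big[-\frac u2\big\{B+\mu^T(I+jj^T+u\Sigma')^{-1}\mu\big\}\Big].
\]
The determinant is at least one. Because $u\geq1$, \eqref{schur} gives $jj^T+u\Sigma'\preceq uD$, and the lemma follows. \hfill$\square$

\medskip
The second lemma explains the choice of $\kappa_a$. For nonnegative $w=(w_0,\dots,w_J)$ and $f$, put $d(w)=\sum_aw_a/\kappa_a$ and
\begin{equation}\label{F}
F_u(w,f)=\prod_a\Big(1+\frac{uK_aw_a}{\nu_a}\Big)^{-\nu_a/2}\Big[1+\frac{uKf}{N\{1+uKd(w)\}}\Big]^{-N/2}.
\end{equation}

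\begin{lem}\label{convex}
Suppose $N\geq\nu_a+2$ for every $a$, and let $\kappa_a$ be as in \eqref{lambda}. On the simplex $f+\sum_aw_a=1$, the expectation $EF_u(w,f)$ is at most the right side of \eqref{bound}.
\end{lem}

\noindent\textit{Proof.} By \eqref{craig}, the values of $EF_u$ at the vertices are $P(T_{\nu_a}^2>K_a)$ and $P(T_N^2>K)$. It suffices to show that the maximum is at a vertex.

On a slice of the simplex where $d(w)$ is constant, $F_u$ is a product of negative powers of positive affine functions. It is therefore log-convex, and $EF_u$ is convex. Such a slice is cut out of the nonnegative orthant by two linear equations, so its extreme points have at most two nonzero coordinates and lie on edges of the simplex. It remains to show that $F_u$ is convex along each edge. On edges with $f=0$ it is again log-convex.

Consider the edge $w_a=v$, $f=1-v$, with $0\le v\le1$. Write $\nu=\nu_a$ and $\kappa=\kappa_a$, and put $x=uK_a/\nu$, $y=uK/\kappa$ and $\theta=\kappa/N$. Since $N\ge\nu+2$ we have $0<\theta\le1$. On this edge $F_u$ equals
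\[
F(v)=(1+xv)^{-\nu/2}(1+yv)^{N/2}\{1+yv+\theta y(1-v)\}^{-N/2}.
\]
Let
\[
p=\frac{x}{1+xv},\qquad q=\frac{y}{1+yv},\qquad r=\frac{(1-\theta)y}{1+yv+\theta y(1-v)},
\]
so that $0\le r\le(1-\theta)q$. Differentiating twice,
\[
4F''/F=\{\nu p-N(q-r)\}^2+2\nu p^2-2N(q^2-r^2).
\]
The minimum of the first two terms over all real $p$ is $2N^2(q-r)^2/(\nu+2)$. Using $q-r\geq\theta q$ and $q+r\le(2-\theta)q$, we obtain
\[
4F''/F\ \geq\ 2N(q-r)\Big\{\frac{N(q-r)}{\nu+2}-(q+r)\Big\}\ \geq\ 2N(q-r)\,q\,\Big(\frac{\kappa}{\nu+2}+\frac\kappa N-2\Big)=0 .
\]
Thus $F$ is convex. \hfill$\square$

\medskip
We now put the trial into the form required by these lemmas.

\medskip\noindent\textit{Step 1: conditioning.} Let $\tau\in\mathbb R^n$ have entries $\tau_i=\sum_ac_a(\beta_{0a}+\beta_a^T\W_i)$, and put $\omega=\delta^Tb$. Changing the signs of $b$ and $U$ if necessary, assume $\omega\geq0$. By (N2), $\tau_i=\Delta+\omega U_i$. Write
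\[
(U_1,\dots,U_n)^T=n^{-1/2}Z\,\mathbf 1+R\,\xi,
\]
where $R\ge 0$ and $\xi$ is a unit vector orthogonal to $\mathbf 1$. Then $Z\sim N(0,1)$, $R^2\sim\chi^2_N$ and $\xi$ are independent.

Suppose $\omega>0$. Since $\tau\in\cV$, the vector of the $U_i$ lies in $\cV$. Hence $\cV$ is the span of $\mathbf 1$, $\xi$ and the columns of the matrix with rows $\W_i^{*T}$. In particular it does not involve $Z$ or $R$. Let $\cF$ be generated by $\xi$, the $\W_i^*$ and the assignments. The design is $\cF$-measurable. By (N3), given $\cF$ the variables $Z$, $R$ and $\varepsilon_i=\varepsilon_i(A_i)$, $i=1,\dots,n$, are independent, $Z$ and the $\varepsilon_i$ are standard normal, and $R^2\sim\chi^2_N$.

If $\omega=0$, let $\cF$ instead be generated by all the covariates and assignments, and let $\xi$ be any fixed unit vector orthogonal to $\mathbf 1$. The terms in $Z$ and $R$ below then vanish. In either case we condition on $\cF$ and suppose that the design is regular. Each arm then has at least two patients, so $N-\nu_a=n-n_a+k\geq2$, as Lemma \ref{convex} requires.

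\medskip\noindent\textit{Step 2: a covariance bound.} Regularity makes $|v|_a^2=\sum_{i:A_i=a}v_i^2$ the square of a Euclidean norm on $\cV$. Let $\zeta_a\in\cV$ minimise $\sum_{i:A_i=a}(\varepsilon_i-v_i)^2$ over $v\in\cV$. By normal regression theory, $\zeta_a$ is a standard normal vector in $(\cV,|\cdot|_a)$, $\nu_as_a^2/\sigma_a^2\sim\chi^2_{\nu_a}$, and all these variables are independent of each other and of $(Z,R)$. The vector of fitted effects $\hat\tau_i=\sum_ac_a(\hat\beta_{0a}+\hat\beta_a^T\W_i)$ is
\[
\hat\tau=\tau+\sum_ac_a\sigma_a\zeta_a .
\]
Its mean is $\hat\Delta$, and $Q=|\hat\tau-\hat\Delta\mathbf 1|^2/(nN)$. Put $g=\omega^2/n$, and write $\bar v$ for the mean of the $n$ entries of $v$. Then
\begin{align}
e&:=\hat\Delta-\Delta=g^{1/2}Z+\sum_ac_a\sigma_a\bar\zeta_a,\label{rep1}\\
Q&\geq Q_-:=\frac{(\xi^T\hat\tau)^2}{nN}=\{\eta+(g/N)^{1/2}R\}^2,\qquad\eta=\sum_a\frac{c_a\sigma_a\,\xi^T\zeta_a}{(nN)^{1/2}}.\label{rep2}
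\end{align}
The variational form of \eqref{lambda} is
\begin{equation}\label{var}
\lambda_a=\max_{0\ne v\in\cV}\frac{\bar v^2+\kappa_a|v-\bar v\mathbf 1|^2/(nN)}{|v|_a^2}.
\end{equation}
So $\lambda_a$ depends only on the design. Since $|\xi^Tv|\le|v-\bar v\mathbf 1|$, the linear map $v\mapsto(\bar v,\{\kappa_a/(nN)\}^{1/2}\xi^Tv)$ from $(\cV,|\cdot|_a)$ to $\mathbb R^2$ has squared operator norm at most $\lambda_a$. The image of $\zeta_a$ therefore has covariance $\preceq\lambda_aI$. Put $v_a=c_a^2\sigma_a^2\lambda_a$ and $V_*=g+\sum_av_a>0$. Summing over arms, the mean zero normal pair $(e,\eta)$ satisfies
\begin{equation}\label{cov}
\Var\{(e,\eta)^T\}\preceq\diag\Big(V_*,\ \sum_av_a/\kappa_a\Big).
\end{equation}
It is independent of $R$ and of the variables $c_a^2\lambda_as_a^2\sim v_a\chi^2_{\nu_a}/\nu_a$.

\medskip\noindent\textit{Step 3: conclusion.} Put $w_a=v_a/V_*$ and $f=g/V_*$. Given $R$ and the $s_a^2$, apply Lemma \ref{dep} to the pair $V_*^{-1/2}(e,K^{1/2}\eta)$, with
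\[
D=Kd(w),\qquad\mu=(Kf/N)^{1/2}R,\qquad B=\sum_aK_ac_a^2\lambda_as_a^2/V_* .
\]
Integrating over the independent $\chi^2$ variables gives
\[
P\Big(e^2>\sum_aK_ac_a^2\lambda_as_a^2+KQ_-\ \Big|\ \cF\Big)\le EF_u(w,f).
\]
Lemma \ref{convex} now proves \eqref{bound}, even with $Q_-$ in place of $Q$. The choice $K_a=t_{\nu_a}^2$, $K=t_N^2$ makes its right side $\alpha$.

For the one sided statements, change the signs of all the errors and, if $\omega>0$, of all the $U_i$. This leaves $\cV$ unchanged, and so by (N3) preserves the joint distribution given the design. It reverses the sign of $e$ and leaves $Q_-$ and the $s_a^2$ unchanged. Each sign of $e$ thus accounts for half of the probability just bounded.

Finally, if $\omega>0$ and $\max_a\sigma_a\to0$, then $e^2/H^2$ tends almost surely to $NZ^2/(t_N^2R^2)$. The coverage therefore tends to $P(T_N^2\le t_N^2)=1-\alpha$. \hfill$\square$

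\subsection*{Proof of Theorem 2}
Let $\bar\W_a$ be the covariate mean in arm $a$, and put
\begin{gather*}
d_a=\bar\W_a-\bar\W,\qquad G_a=\sum_{i:A_i=a}(\W_i-\bar\W_a)(\W_i-\bar\W_a)^T,\qquad m_a=d_a^TG_a^{-1}d_a,\\
\ell_a=\text{largest eigenvalue of }G_a^{-1}S_W/n,\qquad r_a=n_a\kappa_a\ell_a .
\end{gather*}
The scalars $m_a$, $\ell_a$ and $r_a$ are invariant under nonsingular affine transformations of the covariates, so they depend only on the design. The leverage is $h_a=1/n_a+m_a$.

\begin{lem}\label{eig}
For any regular design $\lambda_a\geq h_a$, and if $r_a<1$ then $\lambda_a\le1/n_a+m_a/(1-r_a)$.
\end{lem}

\noindent\textit{Proof.} For $v_i=x+(\W_i-\bar\W)^Ty$, the ratio in \eqref{var} is
\[
\frac{x^2+\kappa_ay^TS_Wy/n}{n_a(x+d_a^Ty)^2+y^TG_ay}.
\]
Without the second term of the numerator its maximum is $h_a$. For the upper bound put $\lambda=1/n_a+m_a/(1-r_a)$. The Cauchy--Schwarz inequality applied to $x=(x+d_a^Ty)-d_a^Ty$ gives
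\[
x^2\le\lambda\{n_a(x+d_a^Ty)^2+(1-r_a)y^TG_ay\}.
\]
Also $\kappa_ay^TS_Wy/n\le(r_a/n_a)y^TG_ay\le\lambda r_ay^TG_ay$. Adding the two inequalities completes the proof. \hfill$\square$

\medskip
The lower bound in Theorem \ref{upper} follows from Theorem \ref{main}. For the upper bound we may fix the assignments and assume that $n$ is large, so that the design is almost surely regular. Below, $C$ denotes constants depending only on $k,J,\alpha,\pi_*$.

We have $n/C\le\kappa_a$ and $\kappa_a/n\le2n_a/(n_a+n)\le2(1-\pi_*)/(2-\pi_*)<1$. To study $r_a$ and $m_a$ we may take $\Var(\W)=I$. Since $r_a$ is $\kappa_a/n$ times the largest eigenvalue of $(G_a/n_a)^{-1}S_W$, Chebyshev's inequality for the entries of $G_a/n_a$ and $S_W$ gives $\epsilon>0$, depending only on $\pi_*$, such that the event $\mathcal G=\{\max_ar_a\le1-\epsilon\}$ has probability at least $1-C/n$. Also $d_a$ is independent of the Wishart matrix $G_a$, so
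\[
E(m_a)=\Big(\frac1{n_a}-\frac1n\Big)\frac{k}{n_a-k-2}\le\frac C{n^2}.
\]
Hence $x=1/n+n\sum_am_a$ has $E(x)\le C/n$. It suffices to show that on $\mathcal G$ the coverage given $\cF$ is at most $1-\alpha+Cx$. This is trivial unless $x$ is below a small constant, which we assume.

Let $\boldsymbol\eta=\sum_ac_a\sigma_a(\zeta_a-\bar\zeta_a\mathbf 1)/(nN)^{1/2}$, so that $Q=|\boldsymbol\eta+(g/N)^{1/2}R\xi|^2$. Given the covariates, $\zeta_a$ has entries $\bar\varepsilon_a+(\W_i-\bar\W_a)^Ty_a$ with independent $\bar\varepsilon_a\sim N(0,1/n_a)$ and $y_a\sim N(0,G_a^{-1})$, and its law depends only on the design. Therefore, given $\cF$,
\begin{gather*}
V:=\Var(e)=g+\sum_ac_a^2\sigma_a^2h_a,\qquad E|\boldsymbol\eta|^2\le k\sum_ac_a^2\sigma_a^2\ell_a,\\
|\Cov(\boldsymbol\eta,e)|\le\sum_ac_a^2\sigma_a^2(\ell_am_a)^{1/2}.
\end{gather*}
On $\mathcal G$ we have $\ell_a\le C/n^2$, and Lemma \ref{eig} gives $\lambda_a\le h_a(1+Cx)$. Since $t_\nu^2\le z^2(1+C/\nu)$, it follows that $E(H^2\mid\cF)\le z^2V(1+Cx)$. The vector $\rho=\Cov(\boldsymbol\eta,e)/V$ satisfies
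\[
|\rho|\le\max_an_a(\ell_am_a)^{1/2}\le C\max_am_a^{1/2}\le Cx .
\]
Define $H'$ like $H$, but with $\boldsymbol\eta-\rho e$ in place of $\boldsymbol\eta$. Given $\cF$, $H'$ is independent of $e$ and $E(H'^2\mid\cF)\le E(H^2\mid\cF)$. The triangle inequality gives $H\le H'+t_N|\rho||e|$, so $|e|\le H$ implies $|e|\le(1+Cx)H'$. The $\chi^2_1$ distribution function $\Psi$ is concave, and Jensen's inequality gives
\[
P(|e|\le H\mid\cF)\le\Psi\{z^2(1+Cx)\}\le1-\alpha+Cx .
\]
This proves the theorem. \hfill$\square$

\subsection*{Proof of Theorem 3}
By conditioning on the assignments and passing to subsequences, we may take them to be nonrandom with $n_a/n\to\pi_a$. Put $\tilde\varepsilon_i(a)=Y_i(a)-\beta_{0a}-\beta_a^T\W_i$, which has mean zero and is uncorrelated with $\W_i$. The law of large numbers gives $\hat\beta_a\xrightarrow{P}\beta_a$ and $s_a^2\xrightarrow{P}\sigma_a^2$, and shows that $S_W$ and $G_a/n_a$ tend to $\Var(\W)$. Thus $n\hat V\xrightarrow{P}\sigma^2$, and the design is regular with probability tending to one.

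Since $\hat\beta_{0a}+\hat\beta_a^T\bar\W=\bar Y_a-\hat\beta_a^Td_a$, where $\bar Y_a$ is the mean outcome in arm $a$, and $d_a=O_P(n^{-1/2})$,
\[
\hat\Delta-\Delta=\frac1n\sum_a\sum_{i:A_i=a}\Big\{\frac{c_a}{\pi_a}\tilde\varepsilon_i(a)+\delta^T(\W_i-E\W)\Big\}+o_P(n^{-1/2}).
\]
The arms are independent, and the summands in arm $a$ are i.i.d.\ with mean zero and variance $c_a^2\sigma_a^2/\pi_a^2+\delta^T\Var(\W)\delta$. The central limit theorem gives the stated limit.

If $k=0$ then $\lambda_a=1/n_a$. Otherwise $r_a\xrightarrow{P}2\pi_a/(1+\pi_a)<1$, and $n_a^2m_a$ converges in distribution to $(1-\pi_a)\chi^2_k$. Lemma \ref{eig} gives $n_a\lambda_a=1+O_P(1/n)$. Together with $t_\nu/z=1+O(1/\nu)$, this shows that each term of $H^2$ is $1+O_P(1/n)$ times the corresponding term of $z^2\hat V$, which proves the theorem. Lemma \ref{eig} also gives $n(\lambda_a/h_a-1)\le nn_am_ar_a/(1-r_a)$ when $r_a<1$, and the right side converges in distribution to $2\chi^2_k$, as stated in the main text. \hfill$\square$

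\subsection*{Proof of Theorem 4}
(a) Condition on the strata and assignments. The strata are then independent trials satisfying (N1)--(N3). Condition further on the $\sigma$-field $\cF$ of Step 1 in each stratum, suppose that all the designs are regular, and add a subscript $s$ to the quantities in the proof of Theorem \ref{main}. Put $e=\hat\Delta_q-\Delta_q=\sum_sq_se_s$ and $V_*=\sum_sq_s^2V_{*s}$. By independence and \eqref{cov}, for all real $x,y_1,\dots,y_L$,
\[
\Var\Big(xe+\sum_sy_sq_s\eta_s\Big)=\sum_sq_s^2\Var(xe_s+y_s\eta_s)\le x^2V_*+\sum_sy_s^2q_s^2\sum_a\frac{v_{as}}{\kappa_{as}}.
\]
So the covariance of $(e,q_1\eta_1,\dots,q_L\eta_L)$ is bounded by a diagonal matrix. Apply Lemma \ref{dep} with $m=L$, rescaling as in Step 3, and integrate over the independent $\chi^2$ variables. With $\rho_s=q_s^2V_{*s}/V_*$, this gives
\[
P(e^2>H_q^2)\le E\prod_sF_{u,s}(\rho_sw_s,\rho_sf_s).
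\]
Here $F_{u,s}$ is \eqref{F} with the degrees of freedom and squared $t$ quantiles of stratum $s$, and $(w_s,f_s)$ lies in the simplex. By inspection of \eqref{F}, the function $\rho\mapsto-\log F_{u,s}(\rho w_s,\rho f_s)$ is concave and vanishes at zero. Hence $F_{u,s}(\rho_sw_s,\rho_sf_s)\le F_{u,s}(w_s,f_s)^{\rho_s}$. Since $\sum_s\rho_s=1$, the arithmetic--geometric mean inequality and Lemma \ref{convex} give
\[
P(e^2>H_q^2)\le\sum_s\rho_sEF_{u,s}(w_s,f_s)\le\alpha .
\]

(b) Let $p_s=P(S=s)$, and let $\sigma_{(s)}^2$ be the variance in Theorem \ref{asymp} for stratum $s$. That theorem shows that the conditional law of $n^{1/2}(\hat\Delta_q-\Delta_q)$, given the strata and assignments, tends in probability to $N(0,\sum_sp_s\sigma_{(s)}^2)$, and that $nH_q^2\xrightarrow{P}z^2\sum_sp_s\sigma_{(s)}^2$. This proves the first claim. The variable $n^{1/2}(\Delta_q-\Delta)=n^{-1/2}\sum_i(\Delta_{S_i}-\Delta)$ depends only on the strata and tends to $N\{0,\Var(\Delta_S)\}$. Taking conditional characteristic functions shows that the two limits are independent. Finally $\sum_sq_s(\hat\Delta_s-\hat\Delta_q)^2\xrightarrow{P}\Var(\Delta_S)$, which proves the claim for \eqref{wide}. \hfill$\square$

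\end{document}
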